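# Optimal Learning-Rate Geometry of Deep Nonlinear Networks under μP

Claude

*Autonomous unpublished manuscript*

### Generic Uniqueness, Exact Label Response, and Transfer at Every Depth and Horizon

## Abstract

Transfer theorems for deep μP networks assume that the infinite-width loss has a single best learning rate. Feng verified this for generic data in a linear network with two trained matrices and two gradient steps. We prove it for nonlinear networks, at every depth and every number of steps. For tanh networks in sufficiently high input dimension, the optimal learning rate in a prescribed interval is unique and nondegenerate for an open dense set of data distributions, and for almost every labeling of a sufficiently rich input set. The same holds for GELU and SiLU when the output dimension is also large. The proof rests on an exact identity: a certain second derivative of the trained loss with respect to the labels equals a fixed multiple of the learning rate, whatever the network has learned from the other data. For polynomial activations we obtain uniqueness on a Zariski-open set of datasets. Symmetric full-rank data remain exceptional at every depth and horizon of at least two.

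## 1 Introduction

Under the maximal-update parametrization (μP), the loss after a fixed number of steps converges as the width grows [10]. This is the basis for tuning a learning rate on a narrow model and reusing it on a wide one [11]. The tuned value is guaranteed to converge only if the limiting loss has one minimizer. Hayou [5] assumes this beyond the first step. Feng [1] shows that the assumption can fail on full-rank data, and that it holds generically for a linear network with two trained matrices and two steps.

Feng's argument is algebraic. The loss is a polynomial in the learning rate, ties force a discriminant to vanish, and one explicit dataset shows that the discriminant is not identically zero. For a deep tanh network none of this is available. The landscape is given by nested Gaussian integrals, and we do not know that it is analytic. A witness at one dataset then says nothing about another, and two minima could conceivably remain tied over an open set of data. What is needed is a tie-breaking mechanism that works near every dataset, without solving the training dynamics.

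We find such a mechanism. There is a small auxiliary task that an infinitely wide network learns without any interaction with the original data. To leading order it tilts the landscape by a linear function of the learning rate, and a linear tilt separates any two minima.

**Main contributions.**

1. We prove an exact label-response identity. With $L$ trained matrices and $T$ steps of size $\eta$, a specific second variation of the limiting loss of a tanh network equals $-6LT\eta$, independently of the data (Theorem 4.4).
2. We deduce generic uniqueness and nondegeneracy of the optimal learning rate for all $L$ and $T$, both topologically and in measure (Theorem 5.2). For polynomial activations we obtain the Zariski-generic statement on all of $[0,\infty)$ (Theorem 5.4).
3. We show that genericity cannot be dropped for any $L,T\ge2$ (Theorem 6.1).
4. We obtain learning-rate transfer for generic data with no hypothesis on the limiting landscape. Width and sample size may grow at unrelated rates (Theorem 7.1).

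## 2 Related work and positioning

**Learning-rate transfer and argmin geometry.** The closest work is Feng [1], who poses the identifiability question and lists greater depth, longer training and nonlinear networks as open directions. We use that paper's discriminant in Theorem 5.4 and its symmetric dataset in Theorem 6.1. Hayou [5] proves transfer for deep linear networks, conditionally on uniqueness when $T\ge2$.

**Rates of transfer.** Ghosh, Wu and Bietti [2] relate the usefulness of transfer to convergence rates, assuming a locally strongly convex limit. Wen et al. [9] prove a central limit theorem for Tensor Programs and obtain $n^{-1/2}$ rates for polynomial networks, in a framework that presupposes a unique limiting minimizer. They also study growing horizons in a linear model, as do Sakai and Imaizumi [8]. Our results supply the uniqueness and curvature that fixed-horizon rate statements require.

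**Tools.** We use the Master Theorem of Yang and Hu [10]. The moment estimate in Lemma B.2 follows an idea of Golikov and Yang [3]. The variance recursion in Section 4.3 and its behavior at criticality come from signal-propagation theory [6, 7]. Breaking ties by linear perturbations and transversality is classical [4]. The new step is to produce such a perturbation from the labels of a feature-learning network.

## 3 Problem setup and regular minima

Fix $L,T\ge1$, a radius $R>0$, and a compact interval $I\subset[0,\infty)$ of positive length. For $x\in\mathbb R^d$, let

$$g_0(x)=\phi(Ux),\qquad g_\ell(x)=\phi(W_\ell\, g_{\ell-1}(x)),\qquad f(x)=\tfrac1nV^\top g_L(x)\in\mathbb R^k. \tag{1}$$

The matrices $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{n\times k}$ are frozen and have $N(0,1)$ entries. The trained matrices $W=(W_1,\dots,W_L)$ are $n\times n$ and start with $N(0,1/n)$ entries. All entries are independent. For $\phi=\mathrm{id}$ and $k=1$ this is the model of [1, 5], with $d^{-1/2}$ absorbed into $x$. On $\mathbb R^n$ we write $\langle u,v\rangle=u^\top v/n$, and $\odot$ is the coordinatewise product.

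Let $\mathcal P$ be the set of probability measures on $\{|x|\le R\}\times\{|y|\le R\}$. We give it the Wasserstein distance $\mathcal W$ for the cost $|x-x'|+|y-y'|$, and identify a dataset with its empirical measure. Training is full-batch gradient descent:

$$E_\mu(W)=\tfrac12\int|f(x)-y|^2\,d\mu,\qquad W^{(t+1)}=W^{(t)}-\eta\nabla E_\mu(W^{(t)}),\qquad \mathcal L_n(\eta;\mu)=E_\mu(W^{(T)}). \tag{2}$$

**Activations.** Throughout, $\phi$ is smooth, each of its derivatives grows at most polynomially, and one of the following holds.

- **(A)** $\phi$ is odd, $\phi'(0)=1$ and $\phi'''(0)\ne0$. The output dimension $k\ge1$ is fixed and arbitrary. Examples are $\tanh$, $\sin$ and $\arctan$.
- **(B)** $\phi(0)=0$ and $\phi'(0)\neq0$. The output dimension will be taken large. Examples are GELU and SiLU.

"The dimensions are at least $d_0$" means $d\ge d_0$ under (A), and $d,k\ge d_0$ under (B). Constants may always depend on $L,T,R,I,\phi$.

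**Regular minima.** A smooth function on $I$ has a *regular minimum* if it has exactly one global minimizer, and this point is either interior with positive second derivative or an endpoint with nonzero first derivative.

## 4 Exact label response of the landscape

### 4.1 The limiting landscape and its second variation

For any objective $E(W)$, let $\Phi_n(\eta;E)$ be the value of $E$ after $T$ steps of gradient descent on $E$. For all objectives used below, $\Phi_n$ has a deterministic limit $\Phi$ (Appendix B). Define the symmetric bilinear form

$$H_\mu(\eta)[\Lambda,\Lambda']=\partial_s\partial_{s'}\Phi(\eta;E_\mu+s\Lambda+s'\Lambda')\big|_{s=s'=0}. \tag{3}$$

**Proposition 4.1 (Regularity).**

*(i) For every $\mu\in\mathcal P$ and every $r$, the loss $\mathcal L_n(\cdot;\mu)$ converges in probability in $C^r(I)$ to a smooth deterministic function $\mathcal L_\infty(\cdot;\mu)$. For all $n\le\infty$,*
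$$\mathbb E\|\mathcal L_n(\cdot;\mu)-\mathcal L_n(\cdot;\mu')\|_{C^r(I)}\le C_{r,k}\,\mathcal W(\mu,\mu').$$

*(ii) For finitely supported $\mu$ and unit vectors $c,c'\in\mathbb R^k$, the kernel $H_\mu(\eta)[c\cdot f(x),c'\cdot f(x')]$ is smooth in $(\eta,x,x')$, and derivatives in $x,x'$ may be moved inside the brackets. For $\eta\in I$ and $|x|,|x'|\le R$, each derivative along unit directions is bounded and is Lipschitz in $\mu$. The constants do not depend on $d$, $k$ or the size of the support.*

*Proof sketch.* Training is a computation of bounded depth in which samples enter only through weighted averages. See Appendix A.1. □

The form $H_\mu$ describes label perturbations. In a dataset of size $m$, replacing $y_i$ by $y_i+sv_i$ adds $-(s/m)\Lambda_v$ to the objective, where $\Lambda_v=\sum_iv_i\cdot f(x_i)$. It also adds a term independent of $W$. Hence

$$\partial_\eta\nabla_y^2\mathcal L_\infty[v,v]=m^{-2}\,\partial_\eta H_\mu(\eta)[\Lambda_v,\Lambda_v]. \tag{4}$$

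### 4.2 A task that decouples from the data

Let $\mu$ be finitely supported. Call an input direction *fresh* if it is orthogonal to all inputs, and an output direction *fresh* if it is orthogonal to all labels.

Put $\gamma=3$ under (A) and $\gamma=1$ under (B). Let $e_1,\dots,e_\gamma$ be fresh orthonormal input directions. Let $c\in\mathbb R^k$ be a unit vector, which must be fresh under (B). Define

$$a_\ell(e)=W_\ell\cdots W_1Ue,\qquad G(W)=\big\langle Vc,\ a_L(e_1)\odot\cdots\odot a_L(e_\gamma)\big\rangle. \tag{5}$$

**Theorem 4.2 (Exact decoupling).** *For all $\eta$ and $s$,*

$$\Phi(\eta;E_\mu+sG)=\mathcal L_\infty(\eta;\mu)+\Phi(\eta;sG),\qquad H_\mu(\eta)[G,G]=-2\gamma LT\eta. \tag{6}$$

*Proof sketch.* A group of sign changes fixes every vector generated by the data and can reverse every vector generated by $G$. The two families are therefore orthogonal at infinite width. See Appendix A.2. □

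### 4.3 Realizing the task through labels

Labels can only add linear functionals of $f$ to the objective. Under (B), $G$ is already of this form, because $\partial_{e_1}(c\cdot f)(0)=\phi'(0)^{L+1}G$.

Under (A), the derivative $\partial_{e_1}\partial_{e_2}\partial_{e_3}(c\cdot f)$ has one cubic term from each nonlinearity, and $G$ is only the last. We isolate it by moving the base point along another fresh direction. This acts as Gaussian noise, which affects each layer differently.

Let $\zeta\sim N(0,1)$. Put $\tau(q)=\mathbb E\phi(\sqrt q\zeta)^2$, $\sigma_j(q)=\mathbb E\phi^{(j)}(\sqrt q\zeta)$, $q_0=q$ and $q_{\ell+1}=\tau(q_\ell)$. Define

$$\alpha_\ell(q)=\sigma_3(q_\ell)\prod_{0\le j<\ell}\sigma_1(q_j)^3\prod_{\ell<j\le L}\sigma_1(q_j),\qquad 0\le\ell\le L. \tag{7}$$

**Lemma 4.3 (Separation of layers).** *Under (A), there are $r_0,\dots,r_L\in(0,R)$ and real $w_0,\dots,w_L$ such that $\sum_iw_i\alpha_\ell(r_i^2)$ equals $1$ for $\ell=L$ and $0$ for $\ell<L$.*

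*Proof sketch.* Up to a common factor, the $\alpha_\ell$ form an orbit of a weighted composition operator. Subtracting the identity from this operator raises the order of vanishing at $q=0$ by exactly one. See Appendix A.3. □

For a unit vector $b$, set

$$\Lambda_b=\sum_{i=0}^Lw_i\,\partial_{e_1}\partial_{e_2}\partial_{e_3}(c\cdot f)(r_ib). \tag{8}$$

**Theorem 4.4 (Exact label response).** *Assume (A). If $e_1,e_2,e_3,b,b'$ are fresh and orthonormal, then*

$$H_\mu(\eta)[\Lambda_b,\Lambda_{b'}]=-6LT\eta. \tag{9}$$

*Proof sketch.* In the limit, $\Lambda_b$ and $G$ agree at all weights that respect the sign symmetry and do not involve $b$. The adjoint formula for a first variation uses only such weights. We can therefore replace first $\Lambda_b$, and then $\Lambda_{b'}$, by $G$. See Appendix A.4. □

The identity needs no smallness of the labels or the learning rate, and no stability of the training run.

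**Corollary 4.5 (Finite probes).** *For each $\varepsilon>0$ there are $D$, finitely many points $\xi_j\in\mathbb R^D$ with $|\xi_j|<R$, and real $v_j$ with the following property. Suppose $\mathbb R^D$ is identified with a fresh input subspace, and $c$ is as in Section 4.2. Then $\Lambda=\sum_jv_j\,c\cdot f(\xi_j)$ satisfies*

$$\sup_{\eta\in I}\big|\partial_\eta H_\mu(\eta)[\Lambda,\Lambda]+1\big|\le\varepsilon .$$

*The probe does not depend on $\mu$, $d$ or $k$. It changes sign when $Ue_1$ is reversed, where $e_1$ is the first basis vector of $\mathbb R^D$.*

*Proof sketch.* Average (8) over many directions $b$ and replace derivatives by finite differences. See Appendix A.5. □

## 5 Generic uniqueness

### 5.1 A second-order criterion

**Theorem 5.1 (Monotone-Hessian criterion).** *Let $Y\subset\mathbb R^N$ be open and let $P(\eta,y)$ be smooth on a neighborhood of $I\times Y$. Suppose that for each $y\in Y$ there is a three-dimensional subspace on which $\partial_\eta\nabla_y^2P(\eta,y)$ is negative definite for all $\eta\in I$. Then $P(\cdot,y)$ has a regular minimum for almost every $y$.*

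*Proof sketch.* For almost every $y$, tied minimizers have equal $y$-gradients. This imposes three independent equations, and only two learning rates are free. See Appendix A.6. □

### 5.2 Generic uniqueness theorem

Let $\mathcal U$ be the set of $\mu\in\mathcal P$ for which $\mathcal L_\infty(\cdot;\mu)$ has a regular minimum on $I$. Call a list of inputs *identifying* if Lebesgue-almost every choice of labels in the label ball gives a dataset in $\mathcal U$.

**Theorem 5.2 (Generic uniqueness at every depth and horizon).** *Assume (A) or (B). There are integers $d_0,J$ and a number $\delta>0$ such that the following hold whenever the dimensions are at least $d_0$.*

1. *Every finite list of inputs that is $\delta$-dense in the input ball is identifying.*
2. *Every list of $m\ge d_0$ inputs can be made identifying by changing at most $J$ of them.*
3. *The set $\mathcal U$ is open and dense in $\mathcal P$.*

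*Proof sketch.* In high dimension every dataset has nearly fresh directions. Inputs near three copies of the probe provide the subspace required by Theorem 5.1. See Appendix A.7. □

**Corollary 5.3 (Random datasets).** *Let the dimensions be at least $d_0$. Draw $m$ independent samples from a law in $\mathcal P$ whose input marginal has full support in the ball and whose labels have a conditional density. The dataset lies in $\mathcal U$ with probability at least $1-Ce^{-cm}$, where $C,c>0$ depend on the law.*

*Proof.* Cover the input ball by finitely many open balls of radius $\delta/2$ centered in it. Each has positive probability, so all contain an input except with exponentially small probability. Condition on the inputs and apply part 1. □

These statements are not only about endpoint minima. For one sample with a small label, linearizing in $y$ gives $\mathcal L_\infty=\frac12|y|^2(1-\eta\Theta)^{2T}+o(|y|^2)$, where $\Theta$ is the initial tangent kernel. If $1/\Theta$ is interior to $I$, all nearby distributions have interior minimizers.

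### 5.3 Polynomial activations

For polynomial activations, the condition on the inputs and the bounds $R$ and $I$ can be removed.

**Theorem 5.4 (Zariski-generic uniqueness).** *Let $\phi$ be a polynomial satisfying (A) or (B). There is $d_1$ such that, if $m\ge d_1$ and the dimensions are at least $d_1$, the following holds on a nonempty Zariski-open set of datasets in $(\mathbb R^d\times\mathbb R^k)^m$. The limiting loss has exactly one global minimizer on $[0,\infty)$, and that minimizer is positive and nondegenerate.*

*Proof sketch.* The probe separates all complex critical values, which gives a witness for the discriminant of [1]. See Appendix A.8. □

## 6 Structured full-rank nonuniqueness

**Theorem 6.1 (Ties at every depth and horizon).** *Let $L,T\ge2$, $d\ge m\ge1$, and $\phi(0)=0\ne\phi'(0)$. Take inputs with Gram matrix $\epsilon^2(I_m+\mathbf 1\mathbf 1^\top)$ and labels $y_i=\epsilon c$, where $|c|=1$. For all sufficiently small $\epsilon>0$, the limiting loss vanishes at two or more positive learning rates.*

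*Proof sketch.* Symmetry leaves one scalar residual. In the linear limit $\epsilon\to0$, its value after two steps changes sign twice as a function of the rescaled learning rate. See Appendix A.9. □

Thus $\mathcal U\ne\mathcal P$ whenever $I$ contains both learning rates.

## 7 Consequences for learning-rate transfer

For $\mu\in\mathcal U$, write $\eta_\infty(\mu)$ for the limiting minimizer.

**Theorem 7.1 (Generic transfer).** *The map $\eta_\infty$ is locally Lipschitz on $\mathcal U$. Let $\mu\in\mathcal U$, and let $\mu_n\to\mu$ be any deterministic sequence in $\mathcal P$. With probability tending to one, $\mathcal L_n(\cdot;\mu_n)$ has a unique minimizer $\eta_n$ on $I$, and*

$$|\eta_n-\eta_\infty(\mu)|\le C_\mu\big|\mathcal L_n'(\eta_\infty(\mu);\mu_n)-\mathcal L_\infty'(\eta_\infty(\mu);\mu)\big|. \tag{10}$$

*In particular, $\eta_n\to\eta_\infty(\mu)$ in probability.*

*Proof sketch.* Regular minima are stable under $C^2$ perturbations. See Appendix A.10. □

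Taking $\mu_n=\mu$ gives transfer across width on a fixed dataset. Taking empirical measures, sampled independently of the weights, gives transfer across width and sample size together.

## 8 Discussion and limitations

The contrast found in [1] between generic uniqueness and exceptional ties extends to nonlinear feature learning at all depths and horizons. Generic uniqueness holds because the learning rate can be read off exactly from the response of the loss to certain labels. Two different learning rates therefore cannot stay tied as those labels vary.

**Limitations.** The constants $d_0,J,\delta$ depend on $L,T,R,I,\phi$, and we do not estimate them. Low-dimensional inputs are not covered. For nonpolynomial activations we prove a statement about almost every labeling of suitable inputs, which is weaker than a statement about almost every dataset of a fixed size. Activations that are not odd require many outputs, and ReLU is excluded. As in [1, 5], there are no biases, the outer layers are frozen, and training uses full-batch gradient descent on the squared loss. Finite-width transfer is proved on a compact interval and without an explicit rate.

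**Future directions.** The identity (9) recovers one number. Identifying several hyperparameters jointly would require decoupled tasks with independent responses. It would also be useful to replace fresh directions by a mechanism available in every dimension.

## A Proofs of the main results

We use the terminology and the rules (S) and (R) of Appendix B, which does not depend on this appendix.

### A.1 Proof of Proposition 4.1

Write $D^r\Phi_n(\eta;E)[\Lambda_1,\dots,\Lambda_r]$ for the mixed derivative of $\Phi_n(\eta;E+\sum s_i\Lambda_i)$ at $s=0$. By the chain rule it is multilinear in the values and $W$-derivatives of the $\Lambda_i$ at the iterates of $E$. A derivative in a parameter of $\Lambda_i$ can therefore be moved inside the brackets.

Consider the objectives $E_\mu$ with finite support, the functionals $c\cdot f(x)$, the one-sample losses $E_{\delta_z}$, and the derivatives of the last two of any fixed order along unit directions. They form a bounded family. By Lemmas B.1–B.3, the corresponding quantities $\partial_\eta^jD^r\Phi_n$ are bounded in $L^2$ uniformly in $n,d,\mu$. Their limits are also bounded uniformly in $k$, and limits commute with parameter derivatives.

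For finitely supported $\mu,\mu'$, take an optimal coupling $\sum_ip_i\delta_{(z_i,z_i')}$. Put $z_i(t)=(1-t)z_i+tz_i'$ and $\mu_t=\sum_ip_i\delta_{z_i(t)}$. Then

$$\frac d{dt}D^r\Phi_n(\eta;E_{\mu_t})[\Lambda_1,\dots,\Lambda_r]=\sum_ip_i\,D^{r+1}\Phi_n(\eta;E_{\mu_t})\big[\Lambda_1,\dots,\Lambda_r,\partial_tE_{\delta_{z_i(t)}}\big].$$

The $i$th term is $O(p_i|z_i-z_i'|)$, and so are its $\eta$-derivatives. Integrating in $t$ proves (ii). With the Sobolev inequality on $I$, it also proves (i) for finite supports.

For each width and initialization, $\mu\mapsto\mathcal L_n(\cdot;\mu)\in C^r(I)$ is continuous. Fatou's lemma extends the Lipschitz bound to all of $\mathcal P$. Since the bound is uniform in $n$, convergence extends as well. □

### A.2 Proof of Theorem 4.2

Under (A), let $\Gamma$ be the group of sign changes $Ue_i\mapsto\varepsilon_iUe_i$ with $\varepsilon_1\varepsilon_2\varepsilon_3=1$. Under (B), let $\Gamma$ consist of the changes $(Ue_1,Vc)\mapsto\varepsilon_1(Ue_1,Vc)$. In both cases $\Gamma$ preserves the law of the initialization, and each $\varepsilon_i$ takes the value $-1$ on $\Gamma$. Both $E_\mu$ and $G$ are $\Gamma$-invariant. So are the iterates of gradient descent on any linear combination of them.

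Under (B), let $E^\circ=E_\mu-\frac12\int(c\cdot f)^2d\mu$. At invariant weights, $c\cdot f(x)$ changes sign under $\Gamma$ for each data input $x$, so its limit is zero by (S). By (R), replacing $E_\mu$ by $E^\circ$ does not change any limit along the training run. Under (A), put $E^\circ=E_\mu$. In both cases no leaf of $E^\circ$ is affected by $\Gamma$.

We have

$$\nabla_{W_\ell}G=\frac1n\sum_{i=1}^\gamma p_\ell^i\,a_{\ell-1}(e_i)^\top,\qquad p_\ell^i=W_{\ell+1}^\top\cdots W_L^\top\Big(Vc\odot\bigodot_{j\ne i}a_L(e_j)\Big).$$

At invariant weights, $\Gamma$ multiplies both $a_\ell(e_i)$ and $p^i_\ell$ by $\varepsilon_i$. The forward and backward vectors of $E^\circ$ are invariant. By (S), the inner product of a vector of the first kind with an invariant vector has limit zero.

Let $B_t$ and $C_t$ be the total weight increments after $t$ steps on $E^\circ$ alone and on $sG$ alone. Then $B_t$ is a sum of outer products of invariant vectors, and $C_t$ is a sum of outer products of sign-changing vectors.

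Evaluate the forward and backward passes at $W^{(0)}+B_t+C_t$. In the passes of $E^\circ$, multiplication by a block of $C_t$ or its transpose produces only inner products with limit zero. The same is true of $B_t$ in the passes of $G$. By (R), the passes of $E^\circ$ may be evaluated at $W^{(0)}+B_t$, and those of $G$ at $W^{(0)}+C_t$. By induction on $t$, the increment for $E^\circ+sG$ may be replaced by $B_t+C_t$. This proves the first identity in (6).

At finite width, $\partial_s^2\Phi_n(\eta;sG)|_{s=0}=-2T\eta\|\nabla G(W^{(0)})\|_F^2$. At initialization, the variables $Z^{a_\ell(e_i)}$ and $Z^{Vc}$ are independent standard Gaussians, so $Z^{p_L^i}$ has second moment one. In (12), the correction coefficients for $W_L^\top p_L^i$ are $\mathbb E[Z^{Vc}Z^{a_L(e_j)}]=0$ under (A), and there are none under (B). Thus $Z^{p^i_{L-1}}$ is a new standard Gaussian, and the same follows successively in the lower layers. Hence $\|\nabla G\|_F^2\to\gamma L$, which gives the second identity. □

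### A.3 Proof of Lemma 4.3

Put $a=\phi'''(0)\neq0$. The functions $\tau,\sigma_1,\sigma_3$ are smooth on $[0,\infty)$, and

$$\tau(q)=q+aq^2+O(q^3),\qquad\sigma_1(q)^2=1+aq+O(q^2),\qquad\sigma_3(0)=a.$$

Near zero, put $\beta=\sigma_3/\sigma_1$ and $(\mathcal Ku)(q)=\sigma_1(q)^2u(\tau(q))$. Then

$$\alpha_\ell(q)=(\mathcal K^\ell\beta)(q)\prod_{j=0}^L\sigma_1(q_j).$$

If $u$ is smooth and $u(q)=u_jq^j+O(q^{j+1})$, then

$$(\mathcal Ku-u)(q)=(j+1)\,a\,u_j\,q^{j+1}+O(q^{j+2}).$$

Since $\beta(0)\ne0$, the function $(\mathcal K-1)^j\beta$ vanishes to order exactly $j$. Therefore $\alpha_0,\dots,\alpha_L$ are linearly independent on every interval $(0,q_*)$. Choose $r_i\in(0,R)$ so that the matrix $(\alpha_\ell(r_i^2))$ is invertible, and solve for the $w_i$. □

### A.4 Proof of Theorem 4.4

Call a program *$b$-free* if all its leaves $Ux$ have $x\perp b$.

**Lemma A.1 (Fresh directions act as noise).** *Let $\widetilde W=W^{(0)}+B$. Suppose $B$ is $\Gamma$-invariant and each block $B_\ell$ is a finite linear combination of matrices $uv^\top/n$, with $u,v$ $b$-free program vectors. Then $\Lambda_b(\widetilde W)-G(\widetilde W)\to0$.*

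*Proof.* Put $\phi_q(u)=\mathbb E\phi(u+\sqrt q\zeta)$. This function is odd in $u$ and smooth in $(u,q)$ for $q\ge0$.

*Step 1: averaging out the noise.* Fix $q>0$ and $\xi\in\mathrm{span}(e_1,e_2,e_3)$. Start from $h_0=U\xi$, $z_0=\sqrt q\,Ub$ and $q_0(\xi)=q$. Define

$$\bar g_\ell=\phi_{q_\ell(\xi)}(h_\ell),\qquad\tilde g_\ell=\phi(h_\ell+z_\ell)-\bar g_\ell,$$

$$h_{\ell+1}=\widetilde W_{\ell+1}\bar g_\ell,\qquad z_{\ell+1}=\widetilde W_{\ell+1}\tilde g_\ell,\qquad q_{\ell+1}(\xi)=\mathbb E(Z^{\tilde g_\ell})^2.$$

Then $h_\ell+z_\ell$ is the preactivation at the input $\xi+\sqrt q\,b$, and $h_\ell$ is $b$-free.

We claim that $Z^{z_\ell}$ is one of the Gaussian variables of the Master Theorem, has variance $q_\ell(\xi)$, and is independent of the Gaussian variables attached to $b$-free vectors. This is clear for $\ell=0$.

Assume it for $\ell$. Conditionally on the $b$-free variables, both $Z^{\tilde g_\ell}$ and

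$$\phi'(Z^{h_\ell}+Z^{z_\ell})-\phi'_{q_\ell(\xi)}(Z^{h_\ell})$$

have mean zero. The first fact makes $Z^{\tilde g_\ell}$ orthogonal to $Z^v$ for every $b$-free $v$, so $B_{\ell+1}\tilde g_\ell$ has limit variable zero. All products with a transposed matrix in this program are $b$-free. The second fact therefore makes every correction coefficient in (12) vanish for $W^{(0)}_{\ell+1}\tilde g_\ell$. What remains is its Gaussian part. By the covariance rule, this has variance $q_{\ell+1}(\xi)$ and is uncorrelated with all $b$-free Gaussian variables. The claim follows.

Let $F(\xi;\mathbf q)$ be the limiting output in direction $c$ of the network with weights $\widetilde W$ and activation $\phi_{q_\ell}$ in layer $\ell$. The claim gives

$$\lim_n c\cdot f(\xi+\sqrt q\,b)=F\big(\xi;q_0(\xi),\dots,q_L(\xi)\big). \tag{11}$$

*Step 2: the variances do not contribute.* By Lemma B.3 and induction, $F$ and the $q_\ell(\xi)$ are smooth. Since $\widetilde W$ is $\Gamma$-invariant, each $q_\ell(\xi)$ is invariant under the corresponding sign changes of $\xi$. Write $\partial_i=\partial_{e_i}$. It follows that $\partial_iq_\ell(0)=0$, and that $\partial_i\partial_jq_\ell(0)=0$ for $i\ne j$. Oddness gives $F(0;\mathbf q)=0$ for every $\mathbf q$, so $\partial_1\partial_2\partial_3q_\ell(0)$ enters the chain rule with coefficient zero.

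We may therefore apply $\partial_1\partial_2\partial_3$ to (11) at $\xi=0$ with the variances held fixed. At $\xi=0$ all $h_\ell$ vanish, so these variances are the iterates $q_\ell$ of $\tau$.

*Step 3: the cubic terms.* The first three derivatives of $\phi_q$ at zero are $\sigma_1(q)$, $0$ and $\sigma_3(q)$. With fixed variances, at $\xi=0$,

$$\partial_ih_\ell=\Big(\prod_{j<\ell}\sigma_1(q_j)\Big)a_\ell(e_i),\qquad\partial_1\partial_2\partial_3\bar g_\ell=\sigma_1(q_\ell)\,\partial_1\partial_2\partial_3h_\ell+\sigma_3(q_\ell)\bigodot_{i=1}^3\partial_ih_\ell ,$$

where $a_\ell$ is evaluated at $\widetilde W$. Limits commute with derivatives, so

$$\lim_n\partial_1\partial_2\partial_3(c\cdot f)(\sqrt q\,b)=\sum_{\ell=0}^L\alpha_\ell(q)\lim_n\Big\langle Vc,\ \widetilde W_L\cdots\widetilde W_{\ell+1}\bigodot_{i=1}^3a_\ell(e_i)\Big\rangle .$$

The weights of Lemma 4.3 retain only the term $\ell=L$, which is $G(\widetilde W)$. □

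*Proof of Theorem 4.4.* Let $E$ be a $b$-free, $\Gamma$-invariant scalar program with iterates $W^{(t)}$. Let $\lambda_t$ be the gradient at $W^{(t)}$ of the value of $E$ after $T-t$ further steps. The chain rule gives

$$D\Phi_n(\eta;E)[\Lambda]=\Lambda(W^{(T)})-\eta\sum_{t<T}\partial_\theta\Lambda\big(W^{(t)}+\theta\lambda_{t+1}\big)\Big|_{\theta=0}.$$

The iterates and the $\lambda_t$ are $\Gamma$-invariant. By Lemma B.1, the weights $W^{(T)}$ and $W^{(t)}+\theta\lambda_{t+1}$ satisfy the hypotheses of Lemma A.1 for every $\theta$. Since limits commute with $\partial_\theta$,

$$D\Phi(\eta;E)[\Lambda_b]=D\Phi(\eta;E)[G].$$

Take $E=E_\mu+s\Lambda_{b'}$ and differentiate at $s=0$. This gives $H_\mu[\Lambda_b,\Lambda_{b'}]=H_\mu[G,\Lambda_{b'}]$. Apply the same argument to $b'$ and $E=E_\mu+sG$ to get $H_\mu[G,\Lambda_{b'}]=H_\mu[G,G]$. Theorem 4.2 now gives (9). □

### A.5 Proof of Corollary 4.5

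Under (A), take fresh orthonormal vectors $e_1,e_2,e_3,b_1,\dots,b_N$ and put $\bar\Lambda=N^{-1}\sum_i\Lambda_{b_i}$. Theorem 4.4 evaluates the off-diagonal terms of $H_\mu[\bar\Lambda,\bar\Lambda]$, and Proposition 4.1(ii) bounds the diagonal terms. Thus

$$\partial_\eta H_\mu[\bar\Lambda,\bar\Lambda]=-6LT+O(1/N).$$

Under (B), put $\bar\Lambda=\phi'(0)^{-L-1}\partial_{e_1}(c\cdot f)(0)=G$, for which this derivative is $-2LT$.

Replace each $\partial_{e_i}$ by a central difference of step $h$. By Proposition 4.1(ii), the error is $O(h)$ uniformly in $\eta,\mu,d,k$. Choose $N$ large and $h$ small, and divide the functional by $\sqrt{2\gamma LT}$. The central difference along $e_1$ gives the sign property. □

### A.6 Proof of Theorem 5.1

The hypothesis persists near each $y$ with the same subspace. By a countable covering, we may assume that $Y$ is a ball and that one subspace $S$ works throughout. Write $\nabla_S$ for the gradient along $S$.

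*Ties.* The function $y\mapsto\min_IP(\cdot,y)$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability its gradient equals $\nabla_yP(\eta,y)$ for every minimizer $\eta$. Two minimizers $\eta_1<\eta_2$ then satisfy

$$\nabla_SP(\eta_2,y)-\nabla_SP(\eta_1,y)=0.$$

The derivative of the left side along $S$ is $\int_{\eta_1}^{\eta_2}\partial_\eta\nabla_S^2P\,d\eta$, which is negative definite. The solutions $(\eta_1,\eta_2,y)$ therefore lie in countably many smooth manifolds of dimension $N-1$. Their projection to $Y$ is null.

*Degenerate critical points.* The set $\{\nabla_S\partial_\eta P=0\}$ has codimension three, so its projection is null. The set $\{\partial_\eta P=0,\ \nabla_S\partial_\eta P\ne0\}$ is a manifold of dimension $N$. At its points with $\partial_\eta^2P=0$, the vector $\partial_\eta$ is tangent, so the projection to $Y$ is singular. By Sard's theorem these points have null image.

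*Endpoints.* For an endpoint $\eta$, the function $\partial_\eta P(\eta,\cdot)$ is strictly concave along a fixed direction in $S$. It has at most two zeros on each such line, so its zero set is null. □

### A.7 Proof of Theorem 5.2

Fix the probe of Corollary 4.5 with $\varepsilon=\frac12$. Place three copies in mutually orthogonal subspaces of $\mathbb R^{3D}$, and let $J$ be the total number of points. Under (A), use one output vector $c$ for all three copies. Under (B), use three orthonormal output vectors. Call the functionals $\Lambda^1,\Lambda^2,\Lambda^3$.

If the required directions are fresh, the matrix $(\partial_\eta H_\mu[\Lambda^r,\Lambda^{r'}])$ has diagonal entries at most $-\frac12$. Its off-diagonal entries vanish by (S), since one probe can be reversed while the other probes and $E_\mu$ stay fixed.

Call inputs $x_1,\dots,x_m$ *rich* if there is a linear isometry $\iota:\mathbb R^{3D}\to\mathbb R^d$ such that

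- $m^{-1}\sum_i|\iota^\top x_i|\le\delta$, and
- the image of each probe point is within $\delta$ of some $x_i$.

*Rich inputs are identifying.* Fix any labels. Under (B), choose the three output vectors as eigenvectors of $m^{-1}\sum y_iy_i^\top$ with the smallest eigenvalues. The projections of the labels on their span have mean length at most $R\sqrt{3/k}$, which is at most $\delta$ if $d_0\geq 3R^2/\delta^2$.

Project the inputs off the range of $\iota$ and, under (B), project the labels off these output vectors. This moves the dataset by at most $2\delta$ in $\mathcal W$ and makes the probes fresh. Now return to the original dataset and replace each probe point by a nearby input. By Proposition 4.1(ii), the $3\times3$ matrix changes by at most $C\delta$, with $C$ independent of $\delta,d,k,m$.

Fix $\delta$ so small that the matrix stays negative definite for all $\eta\in I$. The displaced functionals have the form $\Lambda_{v^1},\Lambda_{v^2},\Lambda_{v^3}$, and definiteness forces the $v^r$ to be linearly independent. By (4), Theorem 5.1 applies on the product of the open label balls.

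*Parts 1 and 2.* For any inputs, let the range of $\iota$ be spanned by eigenvectors of $m^{-1}\sum x_ix_i^\top$ with the $3D$ smallest eigenvalues. Then

$$m^{-1}\sum_i|\iota^\top x_i|\le R\sqrt{3D/d}\le\delta/2$$

once $d_0$ is large. A $\delta$-dense list is therefore rich. For an arbitrary list, replace $J$ inputs by the images of the probe points. This increases the mean by at most $JR/m$, which is at most $\delta/2$ for $m\ge d_0$ and $d_0$ large.

*Part 3.* Approximate $\mu$ by an empirical measure with $m$ large, change $J$ inputs, and perturb the labels slightly. This proves density. Openness follows from Proposition 4.1(i) and the next lemma. □

**Lemma A.2 (Stability of regular minima).** *Suppose $P$ has a regular minimum at $\eta_P$. Every $Q$ sufficiently close to $P$ in $C^2(I)$ has a regular minimum at a point $\eta_Q$. There is $C$ such that any two such functions satisfy*
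$$|\eta_{\tilde Q}-\eta_Q|\le C|\tilde Q'(\eta_Q)-Q'(\eta_Q)|.$$

*Proof.* Uniqueness and compactness confine all minimizers of $Q$ to a prescribed neighborhood of $\eta_P$. In the interior case, choose it so that $Q''\ge c>0$ there for all nearby $Q$. Strong convexity gives uniqueness and the estimate with $C=1/c$. In the endpoint case, $Q'$ keeps its sign on the neighborhood, so $\eta_Q=\eta_P$. □

### A.8 Proof of Theorem 5.4

The finite-width loss is a polynomial in $\eta$, the samples and their weights. Its degree is bounded in terms of $L,T,\deg\phi$, so the limit is also such a polynomial.

We have $\mathcal L'_\infty(0)=-\lim\|\nabla E_\mu(W^{(0)})\|_F^2\le0$. The inequality is strict when all samples equal one pair $(x,y)$ with $x,y\neq0$, because the gradient in $W_L$ then has positive limiting norm. Hence $\mathcal L_\infty'(0)<0$ on a nonempty Zariski-open set.

Let $M$ be the largest $\eta$-degree over all finitely supported distributions, all $d$ and, under (B), all $k$. The loss is nonnegative on $\mathbb R$, so $M\ge2$. Choose $\mu_0$ attaining $M$. By polynomiality its atoms can be taken inside the balls. Enlarge the dimensions to create fresh directions. This does not change the landscape; for output coordinates, see the second paragraph of A.2.

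Following [1], for a polynomial $P$ of degree $M$ put $\Delta(P)=\operatorname{disc}_u\operatorname{Res}_\eta(P',u-P)$. It is nonzero exactly when the $M-1$ complex critical points, counted with multiplicity, have distinct values. Adding a constant to $P$ does not change it.

*Approximation by datasets.* Let $\Lambda=\sum_jv_j\,c\cdot f(\xi_j)$ be a fresh probe, and put $P_s(\eta)=\Phi(\eta;E_{\mu_0}-s\Lambda)$. Form a dataset of size $m$ from the samples $(\xi_j,\,msv_jc)$ and repeated atoms of $\mu_0$, with frequencies tending to their weights. Apart from an additive constant, its objective differs from $E_{\mu_0}-s\Lambda$ by finitely many fixed programs with coefficients tending to zero. The nonconstant coefficients of its landscape therefore converge to those of $P_s$. In particular $\deg P_s\le M$, with equality for small $s$.

*Separation of critical values.* By the sign property of the probe, $P_s$ is even in $s$. Write $P_s(\eta)=Q(\eta,t)$ with $t=s^2$, so that $\partial_tQ(\eta,0)=\frac12H_{\mu_0}(\eta)[\Lambda,\Lambda]$.

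Fix a closed complex disk $\mathbb D$ whose interior contains the critical points of $P_0$. Norms on polynomials of degree at most $M$ are equivalent. Choosing $\varepsilon$ small in Corollary 4.5 therefore gives $\operatorname{Re}\partial_\eta\partial_tQ<0$ on $\mathbb D$ for all small complex $t$. Since $\mathbb D$ is convex, $\partial_tQ(\cdot,t)$ is injective on it. For small $t$, all critical points remain in $\mathbb D$.

Suppose $\Delta(Q(\cdot,t))$ vanished identically. On some disk of small $t$, the critical points are holomorphic functions $\eta_i(t)$, listed with multiplicity. For some $i\ne j$ we would have $Q(\eta_i(t),t)\equiv Q(\eta_j(t),t)$. Differentiating and using injectivity gives $\eta_i\equiv\eta_j$, so $\partial_\eta^2Q(\eta_i(t),t)=0$. Differentiating $\partial_\eta Q(\eta_i(t),t)=0$ then gives $\partial_\eta\partial_tQ(\eta_i(t),t)=0$, a contradiction.

*Conclusion.* Thus $\Delta(P_s)\ne0$ for some small real $s$. For all large $m$, the approximating dataset has a landscape of degree $M$ with nonzero discriminant. Padding with zeros gives such a witness in all larger dimensions.

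The conditions $[\eta^M]\mathcal L_\infty\ne0$, $\Delta(\mathcal L_\infty)\ne0$ and $\mathcal L_\infty'(0)\ne0$ therefore define a nonempty Zariski-open set. On it the loss is coercive and decreases at zero, so its minimizers on $[0,\infty)$ are positive critical points. Distinctness of the critical values gives uniqueness and nondegeneracy. □

### A.9 Proof of Theorem 6.1

Divide the inputs and labels by $\epsilon$, replace $\phi$ by $\phi(\epsilon u)/\epsilon$, and multiply the learning rate by $\epsilon^2$. The weight trajectory is unchanged. The new activation is $u\int_0^1\phi'(\theta\epsilon u)\,d\theta$, which is smooth through $\epsilon=0$. We work in these variables.

By (S), outputs orthogonal to $c$ vanish in the limit. Permutations of the inputs are induced by orthogonal maps, so all $m$ residuals in direction $c$ have the same limit $\rho_t(\eta,\epsilon)$. By (R), the update is $-\eta\rho_t\nabla g$, where $g=m^{-1}\sum_ic\cdot f(x_i)$. If $\rho_2=0$, then $\rho_t=0$ for all $t\ge2$.

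At $\epsilon=0$ we have $g=\langle Vc,a_L(\bar x)\rangle$ with $\bar x=\phi'(0)^{L+1}m^{-1}\sum_i x_i\ne0$. By [5, Lemma 1], the limiting output of a linear network after one step is linear in $\eta$. Thus $\rho_1=\eta\Theta-1$, where $\Theta=L|\bar x|^2=\lim\|\nabla g(W^{(0)})\|_F^2$.

At $\eta_1=1/\Theta$ we have $\rho_1=\rho_2=0$. The Frobenius product of $\nabla g(W^{(1)})$ and $\nabla g(W^{(0)})$ tends to $\partial_\eta\rho_1=\Theta$. The chain rule then gives

$$\partial_\eta\rho_2(\eta_1,0)=\Theta-\lim\|\nabla g(W^{(1)})\|_F^2=-\lim\|\nabla g(W^{(1)})-\nabla g(W^{(0)})\|_F^2 .$$

If this were zero, the $W_L$-component would show that $a_{L-1}(\bar x)$ is unchanged in the limit. We would then have $g(W^{(1)})\to\eta_1|\bar x|^2=1/L$, contradicting $\rho_1=0$ because $L\ge2$.

So $\rho_2(\cdot,0)$ equals $-1$ at zero, is positive just below $\eta_1$, and is negative just above it. By Lemma B.3 these three signs persist for small $\epsilon$. This gives two positive zeros. □

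### A.10 Proof of Theorem 7.1

Proposition 4.1(i) shows that $\mathcal L_n(\cdot;\mu_n)\to\mathcal L_\infty(\cdot;\mu)$ in probability in $C^2(I)$. It also shows that $\mu\mapsto\mathcal L_\infty(\cdot;\mu)$ is Lipschitz into $C^2(I)$. All the assertions follow from Lemma A.2. □

## B Programs and uniform bounds

A *program* is a finite circuit of vectors in $\mathbb R^n$. Its leaves are $\mathbf 1$ and vectors $Ux$, $Vc$. Its gates are:

- linear combinations with deterministic coefficients;
- smooth coordinatewise functions of one or two vectors, all of whose derivatives grow at most polynomially;
- multiplication by $W_\ell$, $W_\ell^\top$, $\mathbf 1\mathbf 1^\top/n$ or $\Pi=VV^\top/n$.

A *scalar program* is $\langle\mathbf 1,v\rangle$ for a program vector $v$. A family of programs is *bounded* if four things are uniformly bounded: the depth, the norms $|x|,|c|$ at the leaves, the $\ell^1$ norms of the linear combinations, and the growth constants of each derivative of the nonlinearities. The number of gates, $d$ and $k$ are unrestricted. Since $|f(x)|^2=\langle g_L(x),\Pi g_L(x)\rangle$, the finitely supported objectives $E_\mu$ form a bounded family.

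**Master Theorem** [10, Theorem 7.4]. Evaluate a fixed program at the Gaussian initialization, and associate a random variable $Z^v$ with each vector as follows. Leaves have the joint law of one coordinate. Linear and coordinatewise gates act on the $Z$'s, averages become expectations, and $\Pi$ is expanded into its $k$ rank-one terms. For $A\in\{W_\ell,W_\ell^\top\}$,

$$Z^{Av}=\hat Z^{Av}+\sum_uZ^u\,\mathbb E\frac{\partial Z^v}{\partial\hat Z^{A^\top u}}, \tag{12}$$

where the sum runs over earlier products $A^\top u$. The $\hat Z$'s are centered and jointly Gaussian, with $\operatorname{Cov}(\hat Z^{Av},\hat Z^{Av'})=\mathbb EZ^vZ^{v'}$. The families belonging to distinct $A$ are independent of each other and of the leaves. Then $\langle\mathbf 1,v\rangle\to\mathbb EZ^v$ almost surely for every vector $v$.

We use two consequences.

**(S)** If orthogonal changes $U\mapsto UO$ and $V\mapsto VO'$ reverse the sign of a scalar program, its limit is zero. Indeed, these changes preserve the law, and the limit is deterministic.

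**(R)** Vectors with equal $Z$-variables may be interchanged without changing later limits. For matrix gates this follows from the almost-sure boundedness of the operator norms, and for the other gates it is immediate. In particular, a term multiplied by a scalar with limit zero may be dropped.

**Lemma B.1 (Closure).** *Let $E$ range over a bounded family of scalar programs. Then $\nabla_{W_\ell}E=\sum_j\kappa_ju_jv_j^\top/n$, where $\sum_j|\kappa_j|$ is bounded and the $u_j,v_j$ form a bounded family with no new $U$-leaves. For bounded $\eta$, the $\Phi_n(\eta;E)$ form a bounded family. Parameter derivatives of a fixed order also form a bounded family, provided the parameter derivatives of the leaves, coefficients and nonlinearities obey the bounds in the definition.*

*Proof.* Compute the gradient of $\langle w,v\rangle$, with $w$ held fixed, by induction on the depth of $v$.

- A linear combination gives the same combination of gradients.
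- A gate $\psi(v_1,v_2)$ gives the sum of the gradients of $\langle w\odot\partial_i\psi,v_i\rangle$.
- A gate $Av'$ gives the gradient of $\langle A^\top w,v'\rangle$. If $A$ is $W_\ell$ or $W_\ell^\top$, it also gives one outer product of $w$ and $v'$.

The first argument is held fixed in each case. Each level increases the depth and the $\ell^1$ norm by a bounded amount.

Since $(uv^\top/n)x=u\langle v,x\rangle$, multiplication by $W_\ell-\eta\nabla_{W_\ell}E$ or its transpose is a bounded circuit. Substituting it $T$ times gives the second claim. The last claim follows by differentiating gate by gate. □

**Lemma B.2 (Moments).** *In a bounded family with fixed $k$, all coordinates have all moments bounded uniformly in $n$ and over the family. The limits of the scalar programs are bounded uniformly in $k$ as well.*

*Proof.* First suppose there are no $\Pi$-gates. We prove by induction on depth that, for every $p$ and $r$, all partial derivatives $\partial^\alpha v_a$ of order at most $r$ in the entries of $W$ are uniformly bounded in $L^p$.

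Leaves are immediate. Linear combinations, averages and coordinatewise gates follow from the chain rule and the inequalities of Minkowski and Hölder.

For $A\in\{W_\ell,W_\ell^\top\}$, the derivative $\partial^\alpha(Av)_a$ equals $\sum_bA_{ab}u_b$ with $u_b=\partial^\alpha v_b$, plus at most $r$ derivatives of single coordinates of $v$. For even $p$, expand

$$\mathbb E\Big(\sum_bA_{ab}u_b\Big)^p=\sum_{b_1,\dots,b_p}\mathbb E\big[A_{ab_1}\cdots A_{ab_p}\,u_{b_1}\cdots u_{b_p}\big].$$

Gaussian integration by parts turns this into a sum over partial matchings of $\{1,\dots,p\}$. A matched pair contributes $n^{-1}\delta_{b_ib_j}$. An unmatched index contributes $n^{-1}\partial/\partial A_{ab_i}$, acting on the product of the $u$'s. For each matching, the number of free indices equals the power of $n^{-1}$. The remaining expectations are bounded by the induction hypothesis and Hölder's inequality. This closes the induction, with constants independent of $d$ and $k$.

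For fixed $k$, a $\Pi$-gate is a bounded circuit of the other gates, which proves the first assertion.

For the second, remove the $\Pi$-gates in order of depth. If $v$ is already free of them, then $Z^{\Pi v}=Z^{Vc}$ with $c=\lim V^\top v/n$. Bessel's inequality gives $|c|^2\le\mathbb E(Z^v)^2$, which is bounded independently of $k$. By (R), replace $\Pi v$ by the leaf $Vc$. After boundedly many rounds we have a bounded family without $\Pi$-gates and with the same limits. □

**Lemma B.3 (Limits commute with derivatives).** *Let a scalar program $s_n(\theta)$ depend smoothly on $\theta$ in a compact box, with derivative bounds as in Lemma B.1. Then its limit $s(\theta)$ is smooth, and $\mathbb E\|s_n-s\|_{C^r}^2\to0$ for every $r$.*

*Proof.* The Master Theorem gives pointwise convergence. The uniform fourth moments of Lemma B.2 upgrade this to $\mathbb E\|s_n-s\|^2_{L^2}\to0$. Lemmas B.1 and B.2 bound $\mathbb E\|s_n\|_{H^j}^2$ for each Sobolev order $j$, and weak compactness gives $s\in H^j$. Interpolation then gives convergence in every $H^j$, and Sobolev embedding gives convergence in every $C^r$. By pointwise convergence, the smooth limit equals $s$ everywhere. □
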